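\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\DA}{\textup{\texttt{DA}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\allowdisplaybreaks

\begin{document}

\title{Few for One: Triple-Logarithmic No-Regret Coalitions\\ in Uniformly Random Marriage Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many agents must misreport so that the men-proposing deferred acceptance algorithm gives a particular woman a better partner, if none of them may end up worse off? We answer this question for $n$ men and $n$ women with independent, uniformly random preferences, when true and reported lists are complete. The coalition may contain both men and women, may be selected after all preferences are known, and may reorder its lists arbitrarily. We prove that the smallest successful coalition has size
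\[
\log_2\ln\ln n+O(1),
\]
where the error term is bounded in probability. Thus, with probability tending to one, no coalition of bounded size can help her, while an extremely slowly growing one can. Within the same bound, a coalition containing just one man can divide the rank of her partner by any prescribed constant. The other women in this coalition cannot be replaced by men: if only the beneficiary and men misreport, with no limit on their number, then the probability that she can be helped converges to $(3-\sqrt5)/2\approx0.382$.
\end{abstract}

\section{Introduction}

The deferred acceptance (\DA{}) algorithm of \citet{GS62} is the standard way to clear a two-sided matching market. No member of the proposing side, the \emph{men}, can gain by misreporting on his own \citep{DF81,R82}. A member of the other side, the \emph{women}, sometimes can. In a large balanced market with uniformly random preferences, almost every woman has several stable partners \citep{KMP90}, and can therefore gain by declaring some men unacceptable \citep{GS85}. When she must rank all men, however, simulations indicate that she seldom has a profitable misreport \citep{TST01}.

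\paragraph{Manipulation with accomplices.}
A woman who cannot help herself may find others who can help her at no cost to themselves. \citet{BH19} and \citet{HUV21} studied a man who misreports on her behalf. \citet{HUV22} let the man and the woman misreport together, showed that the pair can succeed where each of them fails alone, and gave an efficient algorithm for its optimal strategy. In their experiments on uniformly random markets, the pair succeeds somewhat more often than a single agent. They proposed arbitrary coalitions of men and women as a subject for further study.

\paragraph{How many accomplices are needed?}
The protection offered by complete lists depends on how many people have to cooperate to defeat it. We therefore study $\kappa(w)$, the size of the smallest coalition whose misreports improve the match of woman $w$ and leave none of its own members worse off. Since the coalition is chosen with full knowledge of the preferences, a lower bound on $\kappa(w)$ must exclude all small coalitions, and all of their reports, at once.

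\begin{table}[t]
\centering
\small
\begin{tabular}{|l|c|c|}
\hline
\textbf{Who may misreport?} & \textbf{Limit of $\Pr[w\text{ can be helped}]$} & \textbf{Reference}\\
\hline
Any $\log_2\ln\ln n-\omega(1)$ agents & $0$ & Theorem~\ref{thm:main}(a)\\
$w$ and any number of men & $(3-\sqrt5)/2$ & Theorem~\ref{thm:men}\\
$w$, one man, and $\log_2\ln\ln n+\omega(1)$ women & $1$ & Theorem~\ref{thm:main}(b)\\
\hline
\end{tabular}
\caption{No-regret manipulation for a fixed woman $w$ in a uniformly random $n\times n$ market with complete lists. Here $\omega(1)$ is any function tending to infinity.}
\label{tab:summary}
\end{table}

\paragraph{Our contributions.}
We work in the random model used in the experiments of \citet{HUV22}: equal sides, independent uniform preferences, and complete lists. The results are listed in Table~\ref{tab:summary}.
\begin{itemize}
\item \textbf{Few for one}: We determine $\kappa(w)$ up to an additive term that is bounded in probability. It equals $\log_2\ln\ln n+O(1)$ (Theorem~\ref{thm:main}). The lower bound covers all coalitions of men and women. In particular, the probability that $w$ has a pair manipulation with some man tends to zero. The upper bound needs only simple reports: one man promotes $w$, she moves two men to the top, and a few other women demote a few men.
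\item \textbf{Many for one}: We characterize the instances in which $w$ can be helped by a coalition consisting of herself and men, and show that their probability converges to $(3-\sqrt5)/2$ (Theorem~\ref{thm:men}). So a tiny mixed coalition succeeds much more often than an unlimited supply of male accomplices.
\end{itemize}

Here is the intuition for the triple logarithm. A well-chosen man allows $w$ to start a chain of rejections, but complete lists force the chain to stop after it has disturbed a fraction $\varepsilon=(\ln n)^{-\Theta(1)}$ of the couples. A female accomplice can deflect the chain by refusing a man whom she would truthfully accept. Each additional deflection raises the fraction of women to whom the chain can be steered from $x$ to about $\sqrt x$. It takes $\log_2\ln(1/\varepsilon)$ square roots to reach a constant, and a few more deflections then steer the chain back to $w$.

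\paragraph{Related Work.}
The closest work is \citet{HUV22}. Our construction starts from the device in their first example, in which the beneficiary temporarily holds her accomplice. Accomplices who step aside at no cost appear in the strategy of \citet{H06} for coalitions of men, and our female accomplices play the mirror role. Permutation manipulation by women has been studied algorithmically by \citet{TST01}, \citet{KM10}, \citet{VG17} and \citet{SDT21}. The special role of a woman who receives only one proposal is familiar from this literature. \citet{HLP25} study games among accomplices.

For random markets, \citet{IM15}, \citet{KP09} and \citet{AKL17} bound the gains from manipulation by showing that few agents have several stable partners when lists are short or the sides are unequal. That property fails in our model. When women may truncate, a single strategic woman changes the outcome drastically \citep{K20,K26}, and the smallest group of women that can force the women-optimal matching has expected size $(\frac12+o(1))\ln n$ \citep{NNV21}. Those results do not apply to complete reports.

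Our probabilistic tools include the coupon-collector description of \DA{} \citep{W72,K97}, its continuation by a woman who rejects everybody \citep{MW71,KMP90}, and the expected number of stable matchings \citep{P89}. A similar iterated logarithm, caused by critical branching, appears in the work of \citet{B78} on branching random walks.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem instance.}
There is a set $M$ of $n$ men and a set $W$ of $n$ women. A profile $\succ$ gives each agent $x$ a strict order $\succ_x$ of the entire other side. Rank $1$ is best. A man and a woman \emph{block} a matching if they prefer each other to their partners. A perfect matching is \emph{stable} if no pair blocks it. A partial matching is \emph{internally stable} if no pair of matched agents blocks it.

\paragraph{Deferred acceptance algorithm.}
We fix an order of the men. At each step, the first free man proposes to the next woman on his list, who keeps the best proposer she has seen. Since lists are complete and the sides are equal, the run ends as soon as every woman has a proposal. Hence, \emph{on every profile, some woman receives exactly one proposal}. Throughout, $\mu\coloneqq\DA(\succ)$ is the truthful outcome.

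\paragraph{No-regret manipulation.}
A \emph{manipulation} by $C\subseteq M\cup W$ is a profile $\succ'$ of complete lists that agrees with $\succ$ outside $C$. Let $\mu'\coloneqq\DA(\succ')$ be its outcome. The manipulation is \emph{no-regret} if $\mu'(x)\succeq_x\mu(x)$ for all $x\in C$, and it \emph{helps} $w$ if $\mu'(w)\succ_w\mu(w)$. We let $\kappa(w)$ be the least size of a coalition with a no-regret manipulation that helps $w$, or $\infty$ if there is none.

\paragraph{Random market.}
Put $L\coloneqq\ln n$ and $\ell_n\coloneqq\log_2\ln\ln n$. We write ``w.h.p.'' for ``with probability tending to $1$'', assume that $n$ is large, and omit immaterial rounding.

Each man has an infinite sequence of independent \emph{draws}. A draw $(v,\xi)$ \emph{names} a uniformly random woman $v$ and carries an independent uniform \emph{mark} $\xi\in[0,1]$. It is \emph{redundant} if an earlier draw of the same man names the same woman. A man ranks the women in order of first appearance. Let $Y_{mv}$ be the mark of the first draw of $m$ that names $v$. Woman $v$ prefers men with smaller $Y_{mv}$. This produces a uniformly random profile.

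We run \DA{} by letting the free man use his next draw, which is a proposal unless it is redundant. \emph{Time} is the number of draws used. The run ends at the first time $T$ by which all women have been named. We repeatedly use the principle of deferred decisions: if we keep exposing the next draw of a man selected on the basis of what has already been exposed, then the exposed draws are independent and uniform.

\paragraph{The continuation.}
Fix a woman $g$ in advance. In the \emph{$g$-continuation}, she rejects $\mu(g)$ at time $T$ and rejects all later proposals, while everyone else carries on as before. From then on exactly one man is free, and the process uses draws forever. Let $z_v(t)$ be the smallest mark of a draw naming $v$ up to time $t$, or $1$ if there is none. Then
\begin{equation}\label{eq:z}
\Pr[z_v(t)>s]=(1-s/n)^t\qquad(0\le s<1).
\end{equation}
Put $t_\pm\coloneqq n(L\pm\sqrt L)$. Call a draw \emph{early} if it is among the first $2L^3$ draws of its man.

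\begin{lemma}\label{lem:regular}
The following hold w.h.p.
\begin{enumerate}
\item[(i)] We have $t_-<T<t_+$. Every woman is named at least $L^{1/4}$ times by time $t_+$, and at most $L^2$ times by time $2nL$.
\item[(ii)] Every man uses fewer than $L^3$ draws by time $2nL$.
\item[(iii)] At most $L^7$ early draws are redundant, and none of these names $g$.
\item[(iv)] $\sum_v z_v(2nL)\ge n/(3L)$.
\end{enumerate}
\end{lemma}

Proofs that are not given in the main text appear in the Appendix.

\section{Few for One: Helping a Woman Through a Mixed Coalition}\label{sec:few}

We begin with an instance that shows what a female accomplice can do.

\begin{example}[\textbf{A mixed coalition can succeed where all coalitions of men fail}]\label{ex:mixed}
In the profile below, the truthful outcome is underlined.
\[
\begin{array}{lllll@{\qquad\qquad}lllll}
m_1:&\underline{w_1}&w_2^*&w_3&w_4 & w_1:&m_2^*&\underline{m_1}&m_3&m_4\\
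m_2:&\underline{w_2}&w_3&w_1^*&w_4 & w_2:&m_1^*&\underline{m_2}&m_3&m_4\\
m_3:&\underline{w_3^*}&w_4&w_1&w_2 & w_3:&m_2&\underline{m_3^*}&m_1&m_4\\
m_4:&\underline{w_4^*}&w_1&w_2&w_3 & w_4:&\underline{m_4^*}&m_1&m_2&m_3
\end{array}
\]
In the $w_1$-continuation, $m_1$ displaces $m_2$, who displaces $m_3$, whom everyone then rejects. So $m_2$ never reaches $w_1$. By Lemma~\ref{lem:char} below, no coalition of $w_1$ and men can help her without regret.

Now let $m_4$ move $w_1$ to the top, let $w_1$ rank $m_2$ first and $m_4$ second, and let $w_3$ move $m_2$ to the bottom. Then $w_1$ holds $m_4$ and rejects $m_1$, who displaces $m_2$. This time $w_3$ refuses $m_2$, who goes on to $w_1$, and $m_4$ returns to $w_4$. The outcome is starred. Both accomplices keep their partners and $w_1$ gets her first choice.\qed
\end{example}

Our main result says how many such deflections are needed in a random market, and that no other kind of manipulation is substantially cheaper.

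\begin{theorem}\label{thm:main}
Fix a woman $w$ in a uniformly random market with $n$ men and $n$ women, in which true and reported lists are complete. Let $\ell_n=\log_2\ln\ln n$.
\begin{enumerate}
\item[(a)] For every fixed $c\ge0$,
\[
\limsup_{n\to\infty}\ \Pr[\kappa(w)\le\ell_n-c]\le 9\exp(-2^c/6).
\]
\item[(b)] For all $\delta,\gamma\in(0,1)$ there is a constant $c$ such that the following holds with probability at least $1-\delta$ for large $n$. Some coalition of at most $\ell_n+c$ agents, containing $w$ and exactly one man, has a no-regret manipulation that gives $w$ a partner whose true rank is at most $\gamma$ times that of $\mu(w)$.
\end{enumerate}
In particular, $\kappa(w)-\ell_n$ is bounded in probability.
\end{theorem}

\subsection{The Cost Graph}

Both parts use the following graph. Stop the process at time $T$ or at time $t_+$, and suppose that the history determines a bijection $\nu\colon W\to M$ and a \emph{threshold} $y_v\in[0,1]$ for every woman $v$. An unused draw $(v,\xi)$ with $\xi<y_v$ is an \emph{arrow} with \emph{head} $v$. The \emph{stack} of a woman $u$ lists, in order, the heads of the non-redundant arrows of the man $\nu(u)$. When the thresholds are the marks of the current partners, these are the women who would accept him if he left $u$.

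If $v$ is entry number $i+1$ in the stack of $u$, the \emph{cost graph} has an arc $u\to v$ of cost $i$. We say that this arc \emph{skips} the first $i$ entries. The arcs of cost zero correspond to the graph whose cycles are the rotations of \citet{IL86}. For a set $G\subseteq W$ of sources, let $S_i$ be the set of women reachable from $G$ by a path of total cost at most $i$. Finally, put $p_v\coloneqq y_v/\sum_u y_u$ and $p(A)\coloneqq\sum_{v\in A}p_v$.

\subsection{Constructing a Small Coalition}\label{sec:upper}

Take $g=w$ and stop at time $T$. Let $r$ be the woman named at time $T$, and let $m^*\coloneqq\mu(r)$. We may assume that $r\ne w$, since this fails with probability $1/n$. Set $\nu\coloneqq\mu$ and
\[
y_r\coloneqq1,\qquad y_w\coloneqq\tfrac{\gamma}{2}\,Y_{\mu(w)w},\qquad y_v\coloneqq Y_{\mu(v)v}\quad(v\ne r,w).
\]
A proposal to $r$ would end the manipulated run too soon, so in this subsection \emph{every stack is cut off just before $r$}. Let $G$ be the set of women who accept a proposal during the next $n/L^2$ draws of the continuation.

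\begin{lemma}\label{lem:steer}
Suppose that $m^*$ has not named $w$ by time $T$, that none of the next $n/L^2$ draws of the continuation names $r$ or $w$, and that $w\in S_j$. Then $w$, $m^*$ and at most $j$ other women have a no-regret manipulation that matches $w$ to a man $m$ with $Y_{mw}<y_w$.
\end{lemma}

\begin{proof}
Choose a simple path $u_0\to\dots\to u_q=w$ of cost at most $j$ whose only vertex in $G$ is $u_0$. It avoids $r$, and $q\ge1$. Call $\mu(u_0),\dots,\mu(u_{q-1})$ the \emph{path men}, and put $m\coloneqq\mu(u_{q-1})$. The reports are as follows.
\begin{itemize}
\item Man $m^*$ promotes $w$ to the position just above $r$.
\item Woman $w$ ranks $m$ first and $m^*$ second, and keeps the others in their true order.
\item Each woman other than $w$ who is skipped by an arc $u_i\to u_{i+1}$ moves $\mu(u_i)$ to the bottom of her list.
\end{itemize}
No woman has moved a man who proposed to her in the truthful run. Hence the manipulated run agrees with the truthful one until the last proposal, when $m^*$ proposes to $w$ instead of $r$. She accepts him and rejects $\mu(w)$. The run now follows the continuation until $u_0$ first accepts a proposal, because up to that moment no path man moves and nobody proposes to $r$ or $w$.

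Suppose that $\mu(u_i)$ has just been rejected by $u_i$, and let $v$ lie strictly between $u_i$ and $u_{i+1}$ on his list. Then $v\ne r$, since $y_r=1$ and the stacks are cut. If $v=w$, then $\mu(u_i)\ne m$, so she rejects him in favor of $m^*$. Any other $v$ either truly prefers $\mu(v)$ to him or has demoted him, so she rejects him too. He therefore reaches $u_{i+1}$. If $i+1<q$, she still holds $\mu(u_{i+1})$ and has not demoted $\mu(u_i)$, so she accepts him and releases the next path man. Eventually $m$ proposes to $w$, who releases $m^*$. He proposes to $r$, and the run ends.

Thus $m^*$ keeps his partner and $w$ gets $m$. Every other misreporting woman $v$ ends with a man whom she reports at least as high as $\mu(v)$. That man was not demoted, so she truly likes him at least as much as $\mu(v)$.
\end{proof}

The next lemma is the lower half of the square-root law described in the introduction.

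\begin{lemma}\label{lem:reach}
For all $\delta,\gamma\in(0,1)$ there is a constant $c'$ such that, for large $n$, the hypotheses of Lemma~\ref{lem:steer} hold for some $j\le\ell_n+c'$ with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Lemmas~\ref{lem:steer} and~\ref{lem:reach}, and take $c=c'+2$. By the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ the rank of every man $m$ on the list of $w$ is within $n^{2/3}$ of $nY_{mw}$. By \eqref{eq:z}, w.h.p.\ $Y_{\mu(w)w}\ge z_w(2nL)\ge L^{-2}$. So $Y_{mw}<\frac\gamma2Y_{\mu(w)w}$ implies that the rank of $m$ is at most $\gamma$ times the rank of $\mu(w)$.
\end{proof}

\subsection{Ruling Out Smaller Coalitions}\label{sec:lower}

Fix an integer $k$ with $0\le k\le\ell_n$. We compare all manipulations with a single reference matching. Choose any woman $g$ in advance and stop the $g$-continuation at time $t_+$. For $v\ne g$, let $\nu(v)$ be the man she holds and put $y_v\coloneqq Y_{\nu(v)v}$. Let $\nu(g)$ be the free man and put $y_g\coloneqq0$. Stacks are not cut in this subsection, and the sources are
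\[
G\coloneqq\{g\}\cup\{v:\nu(v)\ne\mu(v)\}.
\]
For a manipulated outcome $\mu'$, let
\[
Z(\mu')\coloneqq\{v\ne g:\mu'(v)\succ_v\nu(v)\}
\]
be the set of women who do better than in the reference. Put $H\coloneqq\exp(L^{5/6})$, so that $H=n^{o(1)}$.

The key step is that $Z(\mu')$ is always very light. The manipulated run leaves some woman with one proposal, whereas the reference names every woman many times. This forces the reference to contain a great many draws that the manipulated run never reaches. If $Z(\mu')$ were heavy, these draws would have improved some of its members in the reference.

\begin{lemma}\label{lem:light}
W.h.p., the outcome $\mu'$ of every manipulation by at most $k$ agents satisfies $p(Z(\mu'))\le H/(2n)$.
\end{lemma}

A man may pass over a woman in his stack because she misreports, but also because she has meanwhile found someone better. The second possibility could make deflections free. We isolate the configurations in which this matters. A \emph{tangle} consists of disjoint sets $A,B\subseteq W$ and an injection $\pi\colon A\to A\cup B$ such that:
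\begin{itemize}
\item $A\ne\emptyset$, $|B|\le k+1$ and $p(A\cup B)\le H/n$;
\item for every $v\in A$ there is an arc $\pi(v)\to v$, and it skips only women of $A\cup B$;
\item the total cost of these arcs is at least $|B|$.
\end{itemize}
A woman is \emph{tangled} if she belongs to the set $A$ of some tangle.

\begin{lemma}\label{lem:structure}
W.h.p., every woman $w$ with $\kappa(w)\le k$ is tangled or belongs to $S_k$.
\end{lemma}

\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:regular} and~\ref{lem:light}. Since $y_v\ge z_v(2nL)$ for $v\neq g$, we have $\sum_vy_v\ge n/(4L)$ and hence $p_v\le4L/n$ for all $v$. Let $\mu'$ be the outcome of a no-regret manipulation by $C$, with $|C|\le k$, that helps $w$. Write $Z=Z(\mu')$. If $w\in G$ there is nothing to prove. Otherwise $\nu(w)=\mu(w)$, so $w\in Z$.

For $v\in Z$, let $m=\mu'(v)$ and define $\pi(v)$ by $\nu(\pi(v))=m$. The map $\pi$ is injective. As $v$ prefers $m$ to $\nu(v)$, he has not named her by time $t_+$. Thus $\pi(v)\to v$ is an arc, and $m$ prefers $\mu(m)$ to $v$. By the no-regret condition, $m\notin C$. Since $\mu'$ is stable for the reported profile, every woman $x\notin C$ whom $m$ prefers to $v$ satisfies $\mu'(x)\succ_xm$. Applying this to $\pi(v)$ and to the skipped women shows that they all lie in $Z\cup C\cup\{g\}$. Moreover,
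\begin{equation}\label{eq:exit}
\pi(v)\notin Z\quad\Longrightarrow\quad\pi(v)\in G.
\end{equation}
Indeed, if $u=\pi(v)\notin Z\cup\{g\}$, then $u\in C$ and $\mu'(u)\ne m=\nu(u)$, so $\nu(u)\succ_u\mu'(u)\succeq_u\mu(u)$.

Draw an edge from each $v\in Z$ to $\pi(v)$, and one to each woman skipped by $\pi(v)\to v$. Among the women reachable from $w$ along these edges, let $A$ consist of those in $Z$ and let $B$ consist of the rest. Then $B\subseteq C\cup\{g\}$, so $|B|\le k+1$ and $p(A\cup B)\le H/n$. Let $s$ be the total cost of the arcs $\pi(v)\to v$ with $v\in A$. If $s\ge|B|$, then $w$ is tangled.

Otherwise $s\le|B|-1\le k$. The edges form a connected multigraph with $|A|+|B|$ vertices and $|A|+s\le|A|+|B|-1$ edges, which must be a tree. So the sequence $w,\pi(w),\pi(\pi(w)),\dots$ never repeats and must leave $Z$. By \eqref{eq:exit} it does so at a woman of $G$. Read backwards, it is a path from $G$ to $w$ of cost at most $s\le k$.
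\end{proof}

It remains to show that both kinds of women are rare.

\begin{lemma}\label{lem:tangle}
W.h.p., at most $\sqrt n$ women are tangled.
\end{lemma}

\begin{lemma}\label{lem:slow}
W.h.p., $|S_k|\le9n\,\varepsilon^{2^{-k-1}}$, where $\varepsilon\coloneqq L^{-1/3}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $k=\lfloor\ell_n-c\rfloor$. Then $2^{-k-1}\ge2^{c-1}/\ln L$, so $\varepsilon^{2^{-k-1}}\le\exp(-2^c/6)$. By Lemmas~\ref{lem:structure}--\ref{lem:slow}, w.h.p.\ at most $9n\exp(-2^c/6)+\sqrt n$ women have $\kappa\le k$. By symmetry, $\Pr[\kappa(w)\le k]$ is the expected fraction of such women.
\end{proof}

\section{Many for One: Helping a Woman Through Men Alone}\label{sec:many}

We now return to male accomplices, as in \citet{HUV22}, but place no limit on their number.

\begin{theorem}\label{thm:men}
Fix a woman $w$ in a uniformly random market with $n$ men and $n$ women, in which true and reported lists are complete. The probability that some coalition $C\subseteq M\cup\{w\}$ has a no-regret manipulation that helps $w$ converges to $(3-\sqrt5)/2$.
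\end{theorem}

The obstruction is that the men who lose from the manipulation cannot belong to the coalition, and their proposals alone may cover all the women. Take $g=w$. Let $T'$ be the first time at which $w$ receives a proposal from a man whom she prefers to $\mu(w)$, or $\infty$ if this never happens. At time $t\ge T$, a \emph{mover} is a man who has been rejected by his $\mu$-partner. In particular, $\mu(w)$ is a mover. Let $U(t)$ be the set of women to whom none of these movers has proposed at any time up to $t$, including the times before $T$. The set $U(t)$ shrinks as $t$ grows.

\begin{lemma}\label{lem:char}
In any instance, some coalition $C\subseteq M\cup\{w\}$ has a no-regret manipulation that helps $w$ if and only if $T'<\infty$ and $U(T')\ne\emptyset$.
\end{lemma}

After $\tau nL$ further draws, a fraction $\tau/(1+\tau)$ of the men are movers. Counting their old proposals too, they have made about $(\tau+\tau/(1+\tau))nL$ proposals, while about $nL$ are needed to cover all the women. This suggests the threshold $\tau^*\coloneqq(\sqrt5-1)/2$, which is the positive solution of $\tau+\tau/(1+\tau)=1$. The next lemma confirms it.

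\begin{lemma}\label{lem:threshold}
Fix $\tau\in(0,1)$ and let $N_\tau$ be an independent Poisson variable with mean $\tau nL$. Then $\Pr[T'\le T+N_\tau]\to\tau/(1+\tau)$. Moreover, w.h.p.\ $U(T+N_\tau)$ is nonempty if $\tau<\tau^*$, and empty if $\tau>\tau^*$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:men}]
Let $P_n$ be the probability in question. By Lemma~\ref{lem:char} and the monotonicity of $U$,
\[
\Pr[T'\le T+N_\tau]-\Pr[U(T+N_\tau)=\emptyset]\le P_n\le\Pr[T'\le T+N_\tau]+\Pr[U(T+N_\tau)\ne\emptyset].
\]
Apply Lemma~\ref{lem:threshold} to the left side with $\tau\uparrow\tau^*$, and to the right side with $\tau\downarrow\tau^*$. This gives $P_n\to\tau^*/(1+\tau^*)=1-\tau^*=(3-\sqrt5)/2$.
\end{proof}

\section{Concluding Remarks}

In balanced uniform markets with complete lists, bounded no-regret coalitions can help only a vanishing fraction of the women, but coalitions of triple-logarithmic size can help almost any one of them. These statements are asymptotic. Since $\ell_n<2$ even for $n=10^{20}$, the additive term matters at every realistic size, and it would be useful to know its distribution. Our coalitions also use full knowledge of the preferences, and their outcomes need not be stable: in Example~\ref{ex:mixed}, the pair $(m_2,w_3)$ blocks.

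Several questions remain. Is the answer the same when the beneficiary is a man? How large must a no-regret coalition be when the sides are unequal, the lists are short, or the preferences are correlated? How much must its members know in order to find each other?

\clearpage
\appendix
\begin{center}\textbf{\huge Appendix}\end{center}

\section{Useful Results from Prior Work}

Besides standard tail inequalities, we use three results.

\begin{proposition}[\citealp{GS62,MW71}]\label{prop:da}
On any profile, the output of \DA{} does not depend on the order of the proposals. It is stable, and every man weakly prefers it to every other stable matching.
\end{proposition}

\begin{proposition}[\citealp{P89}]\label{prop:pittel}
The expected number of stable matchings in a uniformly random $n\times n$ market is $(1+o(1))e^{-1}n\ln n$.
\end{proposition}

\begin{proposition}[\citealp{M89}]\label{prop:mcd}
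Suppose that a function of $t$ independent variables changes by at most $b$ when one variable is changed. Then it differs from its mean by more than $x$ with probability at most $2\exp(-2x^2/(tb^2))$.
\end{proposition}

\section{Omitted Material from Section~\ref{sec:prelim}}

Changing one draw in the sequence of used draws changes at most two of the values $z_v(t)$. So, for any given $t\le2nL$ and $\psi\colon[0,1]\to[0,1]$, Proposition~\ref{prop:mcd} shows that w.h.p.
\begin{equation}\label{eq:conc}
\Bigl|\sum_v\psi(z_v(t))-\E\sum_v\psi(z_v(t))\Bigr|\le n^{2/3}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(i) The coupon-collector time $T$ has mean $nL+O(n)$ and variance $O(n^2)$, which gives the first claim. A given woman is named at most $L^{1/4}$ times by time $t_+$ with probability at most
\[
(L^{1/4}+1)(2L)^{L^{1/4}}e^{-L-\sqrt L+1}=o(1/n).
\]
The upper bound $L^2$ follows from the Chernoff bound.

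(ii) Call a draw \emph{low} if its mark is below $1/(20L)$. By the Chernoff bound, w.h.p.\ at most $n/5$ low draws are used by time $2nL$, and the first $L^3$ draws of every man include more than $3L$ low ones. Fix a man. Suppose that by time $2nL$ he uses a low draw that is among his first $L^3$ draws and is preceded by at most $n/5$ low draws overall. Given the past, with probability at least
\[
1-\frac{L^3+1}{n}-\frac15-\frac1{10}\ge\frac12,
\]
the woman it names is not $g$, has not been named by him before, and is named by no other low draw up to time $2nL$. In that case she holds him until time $2nL$. Hence he uses more than $3L$ such draws with probability $O(2^{-3L})=o(1/n)$. A union bound over the men proves (ii).

(iii) The expected number of redundant early draws is at most $n\binom{2L^3}{2}/n\le2L^6$. The expected number of those naming $g$ is at most $2L^6/n$. Apply Markov's inequality.

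(iv) By \eqref{eq:z}, $\E z_v(2nL)=(1+o(1))/(2L)$. Apply \eqref{eq:conc}.
\end{proof}

\section{Omitted Material from Section~\ref{sec:few}}

\subsection{Exploring the Cost Graph}\label{app:explore}

This subsection applies to the settings of both Section~\ref{sec:upper} and Section~\ref{sec:lower}. In each of them $y_v\ge z_v(2nL)$ for $v\ne g$. By Lemma~\ref{lem:regular}, we may therefore condition on a history in which every man has used fewer than $L^3$ draws and
\begin{equation}\label{eq:mass}
\sum_vy_v\ge\frac n{4L},\qquad\text{so that}\qquad p_v\le\frac{4L}n\ \text{ for all }v.
\end{equation}
When further draws are exposed adaptively, the heads of the successive arrows are independent with law $p$. If the exposure stops, we extend this sequence by independent samples. Let $R(t)$ be $t$ minus the number of distinct women among the first $t$ heads. The function $R$ is nondecreasing.

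\begin{lemma}\label{lem:repeats}
W.h.p., uniformly in $p$, every $t\le n$ satisfies
\[
\frac{t^2}{4n}-n^{2/3}\le R(t)\le\frac{t^2}2\sum_vp_v^2+n^{2/3}.
\]
\end{lemma}

\begin{proof}
Counting pairs of equal heads gives $\E R(t)\le\binom t2\sum_vp_v^2$. For $4\le t\le n$, convexity gives
\[
\E R(t)=t-n+\sum_v(1-p_v)^t\ge t-n+n\Bigl(1-\frac1n\Bigr)^t\ge\frac{\binom t2}n-\frac{\binom t3}{n^2}\ge\frac{t^2}{4n}.
\]
For $t<4$ the claimed lower bound is negative. Now apply Proposition~\ref{prop:mcd} with $b=1$ and take a union bound over $t$.
\end{proof}

We find $S_0,S_1,\dots$ in rounds. In round $i$, for every woman at distance $d\le i$ from $G$, we \emph{request} the first $i-d+1$ entries of her stack, exposing draws only as far as necessary. The round continues until no new woman is found. All entries obtained lie in $S_i$, and every woman of $S_i\setminus G$ is one of them. The number of stack positions requested by the end of round $i$ is
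\[
\sigma_i\coloneqq|S_0|+\dots+|S_i|,\qquad\text{with }\sigma_{-1}\coloneqq0.
\]
Let $e_i$ be the number of arrows exposed by then.

By \eqref{eq:mass}, each of the next $L^3$ draws of a man is a non-redundant arrow with conditional probability at least $1/(5L)$. So w.h.p.\ the first $L$ entries of every uncut stack exist and come from early draws. We use fewer than $L$ rounds. Hence, by Lemma~\ref{lem:regular}(iii), w.h.p.\ at most $L^7$ exposed arrows are redundant, and none of these has head $g$.

\subsection{Proof of Lemma~\ref{lem:reach}}

\emph{The first two hypotheses.} The truthful run treats all women alike. So the probability that $m^*$ uses fewer than $L^3$ draws by time $T$ and one of them names $w$ is at most $L^3/n$. The probability that one of the next $n/L^2$ draws names $r$ or $w$ is at most $2/L^2$. Thus both hypotheses hold w.h.p.

\emph{The weights.} Let $K\ge1$ be a constant. We have $y_v\le z_v(t_-)$ unless $v=r$ or a redundant draw has named $v$, and \eqref{eq:z} gives $\E z_v(t_-)^2\le3/L^2$. By Markov's inequality, $\sum_vy_v^2\le Kn/L^2$ with probability at least $1-4/K$. By \eqref{eq:z}, $z_w(2nL)\ge1/(KL)$ with probability at least $1-2/K$. On these events, $\sum_vy_v\le\sqrt K\,n/L$ by the Cauchy--Schwarz inequality. Together with \eqref{eq:mass}, this gives
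\begin{equation}\label{eq:weights}
\sum_vp_v^2\le\frac{16K}n,\qquad np_w\ge\frac\gamma{2K^{3/2}}.
\end{equation}
Condition on a history up to time $T$ that satisfies \eqref{eq:weights}.

\emph{The sources.} Before round $0$, expose the next $n/L^2$ draws of the continuation. They are early by Lemma~\ref{lem:regular}(ii). Let $e_*$ be the number of arrows among them. We include these arrows in every $e_i$ and in the sequence that defines $R$. By \eqref{eq:mass} and the Chernoff bound, w.h.p.\ $n/(8L^3)\le e_*\le n/L^2$. The set $G$ consists of the heads of the non-redundant ones. So Lemma~\ref{lem:repeats} gives
\[
|G|\ge e_*-R(e_*)-L^7\ge\frac{e_*}2\ge\frac n{16L^3}.
\]

\emph{Growth.} Now carry out the rounds, abandoning a stack when $r$ appears in it. Since $\sigma_i\ge|G|$,
\[
e_i\le\sigma_i+e_*+L^7\le4\sigma_i\le4Ln.
\]
By \eqref{eq:mass} and Markov's inequality, w.h.p.\ at most $L^3$ of the first $4Ln$ heads equal $r$. Each abandoned stack loses fewer than $L$ requests, so $e_i\ge\sigma_i-L^4$. Every arrow exposed by the end of round $i$ is redundant or has its head in $S_i\cup\{r\}$. Therefore
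\[
R(e_i)\ge\sigma_i-L^4-(|S_i|+L^7+1)\ge\sigma_{i-1}-2L^7.
\]
Put $\beta\coloneqq1/(256K)$. We claim that if $i\ge1$ and $\sigma_{i-1}\le\beta n/4$, then
\begin{equation}\label{eq:grow}
\sigma_i\ge\sqrt{\beta n\sigma_{i-1}}\ge2\sigma_{i-1}.
\end{equation}
If $e_i\le n$, then Lemma~\ref{lem:repeats} and \eqref{eq:weights} give $128K\sigma_i^2/n\ge\sigma_{i-1}-2L^7-n^{2/3}\ge\sigma_{i-1}/2$, as required. If $e_i>n$, then $\sigma_i>n/4\ge\beta n/2$, which also suffices.

Let $j_0$ be the first index with $\sigma_{j_0}>\beta n/4$. Since $\sigma_0\ge\beta n/L^3$, iterating \eqref{eq:grow} gives $\sigma_i\ge\beta n\,L^{-3\cdot2^{-i}}$ for $i\le j_0$. This exceeds $\beta n/4$ once $i\ge\ell_n+2$, so $j_0\le\ell_n+3$. By \eqref{eq:grow} again, $|S_{j_0}|\ge\sigma_{j_0}/2\ge\beta n/8$.

\emph{Reaching $w$.} Run a constant number $d$ of further rounds. Then $\sigma_{j_0+d}\ge(d+1)\beta n/8$, so at least $d\beta n/8$ arrows have been exposed. By \eqref{eq:weights}, the probability that none of the first $d\beta n/8$ heads equals $w$ is at most $\exp(-d\beta\gamma/(16K^{3/2}))$. An exposed arrow with head $w=g$ is not redundant, so it puts $w$ in $S_{j_0+d}$. The total failure probability is at most
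\[
6/K+\exp\bigl(-d\beta\gamma/(16K^{3/2})\bigr)+o(1).
\]
Choose first $K$ and then $d$ so that this is below $\delta/2$, and take $c'=d+3$.\qed

\subsection{Proof of Lemma~\ref{lem:light}}

Let $\cN_j$ be the set of internally stable matchings with at least $n-j$ pairs. Each of them is a stable matching of the submarket formed by its matched agents. For $j\le k+1$, Proposition~\ref{prop:pittel} therefore gives
\[
\E|\cN_j|\le\sum_{i\le j}\binom ni^2\,O(n\ln n)\le n^{2j+2}.
\]
In particular, w.h.p.\ $|\cN_{k+1}|\le n^{2k+5}$. Put $N\coloneqq n\exp(-L^{4/5})$ and $h\coloneqq8L^7n/N$.

\emph{Step 1: A union bound over matchings.} Fix a matching $\lambda$ with at least $n-k$ pairs. For each man $m$ matched in $\lambda$, expose his draws up to and including the first one that names $\lambda(m)$. Call these draws \emph{old}, and all other draws \emph{fresh}. Let $\cT(\lambda)$ be the set of $\eta\in\cN_{k+1}$ such that every man matched in $\eta$ is also matched in $\lambda$ and weakly prefers $\eta$. For such $\eta$, let $Z_\eta$ be the set of women matched in $\eta$ whose pair in $\eta$ does not belong to $\lambda$.

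The old draws determine whether $\lambda\in\cN_k$. They also determine $\cT(\lambda)$ and the marks $Y_{\eta(v)v}$ for all $\eta\in\cT(\lambda)$. Given the old draws, the first $N$ fresh draws $F_1,\dots,F_N$ used by the truthful run and its continuation are independent and uniform. Call $\lambda$ \emph{exceptional} if $\lambda\in\cN_k$, $|\cT(\lambda)|\le n^{2k+5}$, and at least one of the following occurs.
\begin{enumerate}
\item[(E1)] Some woman is named by at least $L^{1/4}-1$ of $F_1,\dots,F_N$.
\item[(E2)] For some $\eta\in\cT(\lambda)$ with $\sum_{v\in Z_\eta}Y_{\eta(v)v}\ge h$, at most $L^7$ of $F_1,\dots,F_N$ are draws $(v,\xi)$ with $v\in Z_\eta$ and $\xi<Y_{\eta(v)v}$.
\end{enumerate}
The conditional probability of (E1) is at most $n(N/n)^{L^{1/4}-1}\le\exp(-L^{21/20}/2)$. For each $\eta$ in (E2), the number of relevant draws is binomial with mean at least $Nh/n=8L^7$, so it is at most $L^7$ with probability at most $e^{-L^7}$. Summing over $\lambda$, the expected number of exceptional matchings is at most
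\[
n^{2k+2}\bigl(\exp(-L^{21/20}/2)+n^{2k+5}e^{-L^7}\bigr)=o(1),
\]
because $k\le\log_2\ln L$. From now on, assume that no matching is exceptional, that $|\cN_{k+1}|\le n^{2k+5}$, and that the conclusions of Lemma~\ref{lem:regular} hold. The rest of the proof is deterministic.

\emph{Step 2: The reference uses many fresh draws.} Let $\mu'$ be the outcome of a manipulation by $C$, with $|C|\le k$. Let $\lambda$ consist of the pairs of $\mu'$ that contain no member of $C$. Since $\mu'$ is stable for the reported profile, $\lambda\in\cN_k$. So neither (E1) nor (E2) occurs for $\lambda$.

Let $r$ be a woman who receives exactly one proposal in the manipulated run. If an old draw names $r$, then its man is truthful and proposes to $r$ in that run. He must be $\mu'(r)$, and his old draws stop there. Hence at most one old draw names $r$. By Lemma~\ref{lem:regular}(i), at least $L^{1/4}-1$ fresh draws naming $r$ are used by time $t_+$. Since (E1) fails, all of $F_1,\dots,F_N$ are used by time $t_+$.

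\emph{Step 3: Comparing the two matchings.} Let $\nu^\circ$ be $\nu$ with the pair $(\nu(g),g)$ removed. It is internally stable, because every woman other than $g$ holds her best proposer. For each man matched in both $\lambda$ and $\nu^\circ$, let $\eta(m)$ be the better of his two partners. There are at least $n-k-1$ such men.

The usual lattice argument shows that $\eta$ is an internally stable matching. Suppose that $\eta(m)=\eta(m')=v$ with $m\ne m'$, say $v=\lambda(m)=\nu^\circ(m')$. Then $(m,v)$ blocks $\nu^\circ$ or $(m',v)$ blocks $\lambda$, according to which man $v$ prefers, a contradiction. Similarly, a pair $(m,v)$ of matched agents that blocks $\eta$ would block whichever of $\lambda$ and $\nu^\circ$ contains $(\eta(v),v)$. Thus $\eta\in\cT(\lambda)$.

Every $v\in Z_\eta$ has $\eta(v)=\nu^\circ(v)$, so $v\ne g$ and $Y_{\eta(v)v}=y_v$. She holds her best proposer at time $t_+$, so any draw $(v,\xi)$ with $\xi<y_v$ used by then is redundant. At most $L^7$ used draws are redundant. By Step~2 and the failure of (E2), we conclude that $\sum_{v\in Z_\eta}y_v<h$.

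Finally, let $v\in Z(\mu')$ and $m=\mu'(v)$. Then $m$ has not proposed to $v$ by time $t_+$. So either he is the free man or he prefers $\nu^\circ(m)$ to $v$. In both cases $(m,v)\notin\eta$. Hence $v\in Z_\eta$, unless $v$ is one of the at most $k+1$ women unmatched in $\eta$. By \eqref{eq:mass},
\[
p(Z(\mu'))\le\frac{4L}n\,(h+k+1)\le\frac H{2n}.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:tangle}}

Condition on the history up to time $t_+$, as in Appendix~\ref{app:explore}. The stacks are then independent. Put $\theta\coloneqq(1-2H/n)^{-1}$. We first show that, for distinct women $v_1,\dots,v_i$ of total $p$-weight at most $H/n$,
\begin{equation}\label{eq:prefix}
\Pr[\text{the stack of $u$ begins with }v_1,\dots,v_i]\le\prod_{j=1}^i\theta p_{v_j}.
\end{equation}
The probability is zero if $\nu(u)$ has already named some $v_j$. Otherwise, let $V$ be the set of all other women whom he has not named. By \eqref{eq:mass}, the women he has named have weight at most $4L^4/n\le H/n$. Hence $\Lambda\coloneqq\sum_{v\in V}y_v\ge\theta^{-1}\sum_{v\in W}y_v$. The rest of his list can be generated by sorting independent uniform keys in $[0,1]$, and each unnamed woman $v$ enters the stack independently with probability $y_v$. Integrating over the key $x$ of $v_i$, the probability equals
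\[
\prod_jy_{v_j}\int_0^1\frac{x^{i-1}}{(i-1)!}\prod_{v\in V}(1-xy_v)\,dx
\le\prod_jy_{v_j}\int_0^\infty\frac{x^{i-1}e^{-\Lambda x}}{(i-1)!}\,dx
=\prod_j\frac{y_{v_j}}\Lambda.
\]
This proves \eqref{eq:prefix}.

We now count tangles with $|A|=a$ and $|B|=b$. Fix $A$, $B$ and $\pi$. The women $\pi(v)$ are distinct, so their stacks are independent. Apply \eqref{eq:prefix} to each stack. Then sum over the skipped women, who lie in $A\cup B$, and over the ways of dividing the total cost $s$ among the $a$ arcs. The probability that $(A,B,\pi)$ is a tangle is at most
\[
\prod_{v\in A}\theta p_v\cdot\sum_{s\ge b}\binom{a+s-1}s\Bigl(\frac{2H}n\Bigr)^s
\le\theta^{2a}\Bigl(\frac{2aH}n\Bigr)^b\prod_{v\in A}p_v.
\]
The inequality holds because every vector of $a$ nonnegative integers with sum at least $b$ is a sum of $b$ unit vectors and another nonnegative integer vector.

There are at most $n^b$ choices of $B$, and $(a+b)!/b!\le a!\,(2a)^b$ choices of $\pi$. Also,
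\[
\sum_{|A|=a,\ p(A)\le H/n}\ \prod_{v\in A}p_v\le\frac{\min\{1,(H/a)^a\}}{a!}\le\frac{\min\{1,e^{H-a}\}}{a!}\le\frac{e^{1-a/H}}{a!}.
\]
Here the bound $1$ comes from expanding $(\sum_vp_v)^a$. The bound $(H/a)^a$ comes from the inequality of arithmetic and geometric means and $\binom na\le n^a/a!$.

Since $\theta^2\le e^{1/(2H)}$ for large $n$, the expected number of tangled women is at most
\[
\sum_{b=0}^{k+1}\ \sum_{a\ge1}a\,(4a^2H)^b\,e^{1-a/(2H)}=H^{O(k+1)}=n^{o(1)}.
\]
Markov's inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:slow}}

Suppose that $v\in G\setminus\{g\}$ is not named by a redundant draw up to time $t_+$. She has accepted a proposal after time $T>t_-$, so $z_v(t_+)<z_v(t_-)$. By exchangeability of the draws, this last event has probability at most $(t_+-t_-)/t_+\le2/\sqrt L$. By Markov's inequality and Lemma~\ref{lem:regular}, w.h.p.
\[
|G|+L^7+n^{2/3}\le\varepsilon n.
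\]
Explore the cost graph as in Appendix~\ref{app:explore}. We have $\sigma_i\le e_i\le\sigma_i+L^7$, and the first $e_i$ heads include all of $S_i\setminus G$. Therefore $R(e_i)\le\sigma_{i-1}+|G|+L^7$. By Lemma~\ref{lem:repeats} and the monotonicity of $R$,
\begin{equation}\label{eq:slow}
\min\{\sigma_i,n\}^2\le4n(\sigma_{i-1}+\varepsilon n)\qquad(0\le i\le k).
\end{equation}
For $i\ge-1$ put $\varepsilon_i\coloneqq9\varepsilon^{2^{-i-1}}$. This sequence is increasing, exceeds $\varepsilon$, and satisfies $\varepsilon_i=3\sqrt{\varepsilon_{i-1}}$. If $\varepsilon_k\ge1$, there is nothing to prove. Otherwise, $\sigma_{i-1}\le\varepsilon_{i-1}n$ and \eqref{eq:slow} imply
\[
\min\{\sigma_i,n\}\le\sqrt{8\varepsilon_{i-1}}\,n\le\varepsilon_in<n.
\]
Induction from $\sigma_{-1}=0$ gives $|S_k|\le\sigma_k\le\varepsilon_kn$.\qed

\section{Omitted Material from Section~\ref{sec:many}}

\subsection{Proof of Lemma~\ref{lem:char}}

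\emph{Sufficiency.} Let $x$ be the man who proposes to $w$ at time $T'$, and let $\lambda$ be the perfect matching obtained if she accepts him. Every woman then holds her best proposer, so $\lambda$ is stable for $\succ$. Each non-mover has his $\mu$-partner in $\lambda$. Take $r\in U(T')$. Then $m^*\coloneqq\mu(r)$ is a non-mover, and so $r\ne w$.

Let the coalition consist of $w$ and all non-movers. Woman $w$ ranks $x$ first and $m^*$ second. Man $m^*$ ranks $w$ first and $r$ second. Every other non-mover ranks his $\mu$-partner first. The matching $\lambda$ is stable for this profile too: every member except $m^*$ has his or her reported first choice, and $m^*$ prefers only $w$. By Proposition~\ref{prop:da}, no man goes below his $\lambda$-partner in the manipulated run. So the non-movers other than $m^*$ keep their partners, and only $m^*$ can propose to $r$. Since $r$ ends up matched, $m^*$ keeps his partner as well. He must have been rejected by $w$, who therefore gets $x$.

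\emph{Necessity.} Let $\mu'$ be the outcome of a no-regret manipulation by $C\subseteq M\cup\{w\}$ that helps $w$. Put
\[
Z\coloneqq\{v:\mu'(v)\succ_v\mu(v)\},\qquad D\coloneqq\{m:\mu(m)\succ_m\mu'(m)\}.
\]
Then $w\in Z$, and the men of $D$ are truthful. The stability of $\mu$ gives $\mu'(Z)\subseteq D$. A man $m\in D$ is rejected by $\mu(m)$ in the manipulated run, and she is either $w$ or truthful. Hence $\mu(D)\subseteq Z$. Comparing sizes gives $\mu(Z)=\mu'(Z)=D$.

We claim that, before time $T'$, every mover lies in $D$ and has not been rejected by his $\mu'$-partner. This holds at time $T$, when the only mover is $\mu(w)$. Suppose that it holds so far and that the free man $m$ now proposes to $v$. Then every proposal made by a mover so far, including this one, also occurs in the manipulated run. There are three cases.
\begin{itemize}
\item Suppose that $v=w$. Before time $T'$, man $m$ is worse for her than $\mu(w)$, so $m\ne\mu'(w)$.
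\item Suppose that $v\ne w$ accepts $m$ and rejects $m_1$. Then $\mu'(v)\succeq_vm\succ_vm_1\succeq_v\mu(v)$, so $v\in Z$ and $m_1\ne\mu'(v)$. Either $m_1$ is already a mover, or $m_1=\mu(v)\in D$ and he has not yet proposed to his $\mu'$-partner.
\item Suppose that $v\ne w$ rejects $m$. If $m=\mu'(v)$, then $v\in Z$. She would then prefer $m$ to $\mu(v)$ and to every other mover who has proposed to her, and so would accept him. Hence $m\ne\mu'(v)$.
\end{itemize}
This proves the claim. In particular, the free man never exhausts his list before $T'$. There are only finitely many possible proposals, so $T'<\infty$. Also, every proposal made by a mover up to time $T'$ occurs in the manipulated run.

Let $r$ be a woman who receives exactly one proposal in the manipulated run. If a mover had proposed to her by time $T'$, he would be $\mu'(r)$, and so $r\in Z$. But then $\mu(r)\in D$ would be a second man who proposes to her in the manipulated run. Hence $r\in U(T')$.\qed

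\subsection{Proof of Lemma~\ref{lem:threshold}}

Put $f\coloneqq\tau/(1+\tau)$ and $y_v\coloneqq Y_{\mu(v)v}$. For each woman $r$, let $\Gamma(r)\coloneqq\{m:r\succ_m\mu(m)\}$ be the set of men she rejects in the truthful run, and put
\[
\varphi_r\coloneqq\prod_{m\in\Gamma(r)}n^{-\tau y_{\mu(m)}}.
\]
By Lemma~\ref{lem:regular}, w.h.p.
\begin{equation}\label{eq:sandwich}
z_v(t_+)\le y_v\le z_v(t_-)\qquad\text{for $v=w$ and for all but $L^7$ other women $v$.}
\end{equation}
By \eqref{eq:z}, both $Lz_v(t_-)$ and $Lz_v(t_+)$ converge in law to an exponential variable with mean $1$, and their means converge to $1$.

\begin{lemma}\label{lem:phi}
W.h.p., $\sum_r\varphi_r=n^{1-f+o(1)}$.
\end{lemma}

\begin{proof}
Fix a small $\delta>0$. Call a vector $y\in[0,1]^W$ \emph{typical} if
\[
\Bigl|\frac Ln\sum_vy_v-1\Bigr|\le\delta,\qquad
\Bigl|\frac1n\sum_v(1-n^{-\tau y_v})-f\Bigr|\le\delta,\qquad
\sum_vn^{y_v}\le n^{1+\delta}.
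\]
The vector belonging to $\mu$ is typical w.h.p. The first two conditions follow from \eqref{eq:sandwich} and \eqref{eq:conc}. The third follows from \eqref{eq:sandwich} and Markov's inequality, since
\[
\E\,n^{z_v(t_-)}\le1+\int_0^1Le^{Ls}e^{-(L-\sqrt L)s}\,ds=n^{o(1)}.
\]

As in \citet{P89}, represent the men's preferences by independent uniform variables $X_{mv}\in[0,1]$, with smaller values preferred. Fix a perfect matching $\lambda$ and a typical vector $y$. Condition on $Y_{\lambda(v)v}=y_v$ for all $v$, and on the stability of $\lambda$. Define $\Gamma$ and $\varphi$ using $\lambda$ in place of $\mu$. We show that $\sum_r\varphi_r=n^{1-f+O(\delta)}$ with conditional probability $1-o(n^{-2})$, uniformly in $\lambda$ and $y$. Summing over $\lambda$ and using Proposition~\ref{prop:pittel}, the same estimate then holds w.h.p.\ for every stable matching with a typical vector, and hence for $\mu$. As $\delta$ is arbitrary, this suffices.

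Write $x_m\coloneqq X_{m\lambda(m)}$. Stability says that no pair $(m,v)$ has both $X_{mv}<x_m$ and $Y_{mv}<y_v$. So the $x_m$ are conditionally independent, with densities proportional to $\prod_{v\ne\lambda(m)}(1-xy_v)$. Let $\Lambda\coloneqq\sum_vy_v$. This product is at most $e^{-(\Lambda-1)x}$ on $[0,1]$, and equals $(1+o(1))e^{-\Lambda x}$ for $x\le L^3/n$. It follows that
\[
\Pr[x_m>L^3/n]\le e^{-L^2/2},\qquad\E\min\{x_m,L^3/n\}=(1+o(1))/\Lambda.
\]
Put $c_m\coloneqq1-n^{-\tau y_{\lambda(m)}}$. By Hoeffding's inequality for the truncated variables, with probability $1-o(n^{-2})$,
\[
\max_mx_m\le L^3/n\qquad\text{and}\qquad\sum_mc_mx_m=(f+O(\delta))L.
\]
Condition on such values $x_m$. The events $\{m\in\Gamma(r)\}$ with $r\ne\lambda(m)$ are now independent, and have probabilities $x_m(1-y_r)/(1-x_my_r)$. Hence the variables $\varphi_r\in[0,1]$ are independent, and
\[
\E\varphi_r=\prod_{m\ne\lambda(r)}\Bigl(1-\frac{c_mx_m(1-y_r)}{1-x_my_r}\Bigr)=n^{-f(1-y_r)+O(\delta)}.
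\]
Since $n\le\sum_rn^{fy_r}\le n^{1+\delta}$, these means sum to $n^{1-f+O(\delta)}$, which is at least $n^{1/4}$. By the Chernoff bound, $\sum_r\varphi_r$ is within a factor $2$ of its mean with probability $1-o(n^{-2})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Call the $N_\tau$ draws after time $T$ \emph{new}. W.h.p.\ $T+N_\tau\le2nL$, so Lemma~\ref{lem:regular} covers them. Given the history up to time $T$, they form a Poisson process on $W\times[0,1]$ with intensity $\tau L$. Say that $v$ is \emph{hit} if some new draw $(v,\xi)$ has $\xi<y_v$. This has conditional probability $1-n^{-\tau y_v}$.

W.h.p.\ no redundant draw names $w$, and then $T'\le T+N_\tau$ exactly when $w$ is hit. By \eqref{eq:sandwich},
\[
\Pr[T'\le T+N_\tau]=1-\E e^{-\tau Ly_w}+o(1)\longrightarrow f.
\]

Now condition on a history up to time $T$ in which the estimate of Lemma~\ref{lem:phi} holds, every woman has at most $L^2$ proposers, and every man has made fewer than $L^3$ proposals. Let $A_r$ be the event that no new draw names $r$ and no woman of $\mu(\Gamma(r))$ is hit. Since $r\notin\mu(\Gamma(r))$, we have $\Pr[A_r]=n^{-\tau}\varphi_r$. So the number $Q$ of events $A_r$ that occur has mean
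\[
\E Q=n^{1-f-\tau+o(1)}.
\]

\emph{Case I: $\tau<\tau^*$.} Here $1-f-\tau>0$. The event $A_r$ depends only on the new draws that name $\mu$-partners of proposers of $r$. So $A_r$ and $A_{r'}$ are independent unless $r$ and $r'$ have a common proposer. For each $r$, this happens for at most $L^5$ women $r'$. Thus $\operatorname{Var}Q\le L^5\,\E Q$, and Chebyshev's inequality gives $Q>L^3$ w.h.p. A man other than $\mu(w)$ becomes a mover only if his $\mu$-partner is hit. Hence $A_r$ implies $r\in U(T+N_\tau)$, unless $r$ is one of the fewer than $L^3$ women to whom $\mu(w)$ proposed by time $T$. So $U(T+N_\tau)\ne\emptyset$ w.h.p.

\emph{Case II: $\tau>\tau^*$.} Here $\E Q\to0$, so w.h.p.\ no $A_r$ occurs. Suppose that $r\in U(T+N_\tau)$. Every new draw is made by a mover, so no new draw names $r$. No man of $\Gamma(r)$ is a mover, so no woman of $\mu(\Gamma(r))$ is hit by a non-redundant draw. Therefore either $A_r$ occurs, or some redundant new draw names a woman of $\mu(\Gamma(r))$.

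To exclude the second possibility, fix $r$ and condition on the event that no new draw names her, which has probability $n^{-\tau}$. Given their number, the new draws remain independent and name uniformly random women other than $r$. Call a new draw \emph{risky} if its man has previously named a woman of $\mu(\Gamma(r))$. When Lemma~\ref{lem:regular}(i) and (ii) hold, there are at most $L^2\cdot L^2\cdot L^3=L^7$ risky draws. The probability that one of the first $L^7$ risky draws names a woman of $\mu(\Gamma(r))$ is at most $L^9/(n-1)$. Summing over $r$ gives $n^{1-\tau}L^9/(n-1)=o(1)$. So $U(T+N_\tau)=\emptyset$ w.h.p.
\end{proof}

\end{document}
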